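# Permuted Noiselets: Measuring Low-Rank Matrices at the Gaussian Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the measurement operator behind the SpaRCS experiments of Waters, Sankaranarayanan and Baraniuk. It permutes the entries of an $N_1\times N_2$ matrix at random, applies one noiselet transform, and keeps $p$ random coefficients. We prove that it has rank-restricted isometry constant at most $\delta$ once $p\ge C\delta^{-2}(N_1+N_2)r$, for all ranks $r$ up to $\delta^2\min(N_1,N_2)/\mathrm{polylog}(N_1N_2)$. This is the Gaussian rate, with no logarithmic factor. The statement becomes false if the permutation is replaced by random signs, the randomization usually analyzed in theory. The pointwise concentration on which the Gaussian proof rests also fails for this operator. Our theorem further controls the interaction between low-rank and sparse matrices, which the two separate isometry properties do not.

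## 1 Introduction

Algorithms for compressive matrix recovery apply the measurement operator and its adjoint at every iteration. On large problems the operator must therefore be fast, and the operators used in computation differ from those used in proofs. Three families are relevant here.

**Gaussian operators:** A Gaussian operator nearly preserves all rank-$r$ matrices with $O((N_1+N_2)r)$ measurements [4, 24]. This order is optimal, since those matrices contain a subspace of dimension $r\max(N_1,N_2)$. Storing the operator takes $pN_1N_2$ numbers.

**Randomly signed transforms:** A subsampled Fourier or Hadamard transform preceded by random signs is fast. It preserves rank-$r$ matrices when the Gaussian count is multiplied by a polylogarithmic factor [17, 26]. Random Pauli measurements have a guarantee of the same form [22].

**Permuted noiselets:** The SpaRCS paper [31] assumes restricted isometry in its theory and uses permuted noiselets [8] in its experiments. Later solvers adopted the same operator [18]. It consists of one permutation and one subsampled transform, with no random signs.

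This leaves a natural question.

> **(Q)** How many permuted noiselet measurements are needed to preserve every matrix of rank $r$?

One would expect a logarithmic penalty, because subsampled Hadamard transforms provably pay one on sparse vectors [3], and no permutation can change that. Our main result is that low-rank matrices pay no such penalty, as long as the rank is a polylogarithmic factor below the smaller dimension. We know of no earlier logarithm-free rank-restricted isometry bound for a single subsampled Fourier-type transform.

## 2 Background

Throughout, $N_1\ge N_2$, the number $n=N_1N_2$ is a power of two, and $\ell=\ln n$. The letters $C,c$ denote absolute constants that may change between occurrences, and $n$ exceeds an absolute constant. We write $\Sigma_j$ for the $j$-sparse vectors of norm at most one, and $\|y\|_{(j)}$ for the Euclidean norm of the $j$ largest entries of $y$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest entry in modulus.

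**Restricted isometries:** The constant $\delta_K$ of an operator $\mathcal A$ is the supremum of $|\|\mathcal A(X)\|_2^2-1|$ over unit-norm $K$-sparse $X$. The constant $\delta_r^*$ is the same supremum over unit-norm $X$ of rank at most $r$. Smallness of these constants is called the RIP and the RRIP, respectively.

**Embeddings without logarithms:** Fast Johnson–Lindenstrauss maps of optimal dimension were constructed in [1, 16]. Their running time is $O(n\log n)$ for sets somewhat smaller than $e^{\sqrt n}$, which stops short of a net for rank-one matrices. Chiclana [7] obtains the optimal row count for both the RIP and the RRIP, within a restricted parameter range, using randomly permuted products of orthogonal matrices. These results pass through embedding theorems for general sets. By [3], such a theorem cannot hold for our class of operators throughout our range.

For one fixed subspace, Yang [32] analyzes two signed Hadamard transforms, and Heidary [14] proves optimal bounds for a sparse sketch. Chen et al. [6] give a logarithm-free guarantee for subsampled unitary matrices on a random support. Do et al. [9] study permutation as a randomizer for sparse recovery. Question (Q) requires uniform control of exponentially many subspaces.

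**Probabilistic tools:** We use the Johnson–Lindenstrauss lemma, the existence of $1/2$-nets of size $5^j$ in a $j$-dimensional unit ball, and the following results.

- **(F1)** [12, 15] The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement. In particular, Hoeffding's inequality holds without replacement.
- **(F2)** [11, Theorem 12.31] Sample $p$ rows independently and uniformly from an $n\times n$ unitary matrix with entries at most $2/\sqrt n$ in modulus, and scale by $\sqrt{n/p}$. If $0<\varepsilon<1$ and $p\ge C\varepsilon^{-2}j\ell^4$, then $\delta_j\le\varepsilon$ with probability at least $1-n^{-\ell^3}$.
- **(F3)** [27, Theorem 5.1] Let $\mathcal G$ contain at least half of the permutations of $[m]$, and let $\pi$ be uniform. With probability at least $1-2e^{-j}$, there is a distribution $\nu$ on $\mathcal G$ such that $h_x=\nu\{\tau:\tau(x)\ne\pi(x)\}$ satisfies $\|h\|_2\le4\sqrt j$.
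- **(F4)** [2, Theorem 4.3] For a real $m\times m$ matrix $Q$ and uniform $\pi$, the sum $\sum_xQ_{x,\pi(x)}$ is within $C(\sqrt{j/m}\,\|Q\|_F+j\|Q\|_\infty)$ of its mean with probability at least $1-4e^{-j}$.
- **(F5)** [25] For vectors $y_x$ of dimension at most $n$ and independent random signs $\epsilon_x$,
$$\mathbb E\Big\|\sum_x\epsilon_xy_xy_x^T\Big\|\le C\sqrt\ell\,\max_x\|y_x\|_2\,\Big\|\sum_xy_xy_x^T\Big\|^{1/2}.$$

## 3 Permuted noiselets: isometry on low-rank and sparse matrices

### 3.1 Measurement operator

Up to normalization and row order, the noiselet transform is
$$H_n=H_2^{\otimes\log_2n},\qquad H_2=\frac12\begin{pmatrix}1-i&1+i\\1+i&1-i\end{pmatrix}.$$
It is unitary, its entries have modulus $n^{-1/2}$, and it fixes the all-ones vector $\mathbf 1$. Our positive results hold for every unitary $H$ with
$$\|H\|_\infty\le2/\sqrt n,\qquad\|H\mathbf 1\|_\infty\le\ell.\tag{1}$$
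This includes the real noiselet transform $\operatorname{Re}H_n+\operatorname{Im}H_n$. It also includes Fourier and Hadamard matrices after a suitable fixed change of column signs.

Some condition on $H\mathbf 1$ is necessary. The constant matrix has rank one and is fixed by every permutation, and a subsampled plain Hadamard transform usually annihilates it.

Let $\Omega$ be a uniform $p$-element subset of $[n]$, and let $H_\Omega$ consist of the corresponding rows. Let $\Pi$ be the matrix of an independent uniform permutation $\pi$, so that $\Pi e_x=e_{\pi(x)}$. The operator is
$$\mathcal A(X)=A\,\Pi\operatorname{vec}(X),\qquad A=\sqrt{n/p}\;H_\Omega.\tag{2}$$
Signals are real. Identifying $\mathbb C^p$ with $\mathbb R^{2p}$, we treat $A$ as a real matrix with columns $a_j$. Thus $\|a_j\|_2\le2$ and $\|A\|^2\le n/p$.

### 3.2 Performance guarantees

The usual proof of the RRIP preserves each fixed matrix with failure probability $e^{-cp}$ and then takes a union bound over a net. For (2), this works only on matrices whose entries are all small. We treat the large entries a whole subspace at a time, using the following model.

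**Definition 3.1 (Tame set)** *A subset of $\mathbb R^n$ is $(d,p)$-tame if it is the union of*

1. *the unit balls of at most $\exp(d/\ell^5)$ subspaces of dimension at most $d$, and*
2. *at most $e^d$ "flat" vectors $f$, satisfying $\|f\|_2\le1$ and $\|f\|_\infty\le1/(\ell^2\sqrt p)$.*

The subspaces may have the full dimension $d$, but there are few of them. All logarithmic losses will be charged to their number. The first lemma shows that low-rank matrices fit this model.

**Lemma 3.2** *For $r\le N_2$, there is a family of at most $\exp(C(N_1+N_2)r/\ell^5)$ subspaces, each of dimension at most $(N_1+N_2)r+1$, with the following property. Every $X$ with rank at most $r$ and $\|X\|_F\le1$ can be written as $G+F$, where $G$ lies in one of the subspaces and*
$$\|F\|_F\le2,\qquad\|F\|_\infty\le C\ell^{19/2}/\sqrt n.$$

The second lemma embeds tame sets at the Gaussian rate.

**Lemma 3.3** *There is an absolute constant $C_0$ such that the following holds for integers $d,p$ with $C_0d\le p\le\min(n/\ell^2,d^2/\ell^7)$. If $\mathcal T$ is $(d,p)$-tame and*
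$$Z=\sup_{v,v'\in\mathcal T}|\langle A\Pi v,A\Pi v'\rangle-\langle v,v'\rangle|,$$
*then $\mathbb E(Z-C\sqrt{d/p})_+\le n^{-8}$.*

Together they answer (Q).

**Theorem 3.4 (Isometry guarantee for permuted noiselets)** *Let $H$ satisfy (1). Let $r\ge1$, $K\ge0$ and $0<\delta<1$, and put $D=(N_1+N_2)r+K\ell^6$. Suppose that*
$$D\le\delta^2n/\ell^{24}\qquad\text{and}\qquad C\delta^{-2}D\le p\le n.$$
*Then, with probability at least $1-n^{-5}$,*
$$|\langle\mathcal A(X),\mathcal A(Y)\rangle-\langle X,Y\rangle|\le\delta\|X\|_F\|Y\|_F\tag{3}$$
*whenever each of $X,Y$ has rank at most $r$ or is $K$-sparse. In particular, taking $K=0$ gives $\delta_r^*\le\delta$ from $C\delta^{-2}(N_1+N_2)r$ measurements.*

All proofs are in the appendix.

**Role of the permutation:** Part (a) below shows that random signs cannot replace the permutation. It adapts the coupon-collector example in [29]. Part (b) shows that pointwise concentration at rate $e^{-cp}$ fails.

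**Proposition 3.5** *Let $H=H_n$ and $p\le n/2$.*

*(a) Replace $\Pi$ in (2) by any diagonal sign matrix. If $r\le N_2$ is a power of two and $p\le\frac1{10}N_1r\ln(N_1r)$, then with probability at least $1-2/\sqrt{N_1r}$ the operator annihilates a nonzero matrix of rank at most $r$.*

*(b) If $p\ge N_1$, the operator (2) annihilates some fixed rank-one matrix with probability at least $\exp(-7\sqrt{p\ell})$.*

**Computational cost:** For noiselets, both $\mathcal A$ and its adjoint take $O(n\log n)$ operations. Only $\pi$ and $\Omega$ need to be stored.

## 4 Applications

**Low-rank recovery:** Suppose that $r\le N_2/\ell^{25}$ and $p\ge C(N_1+N_2)r$. Theorem 3.4 gives $\delta_{4r}^*\le0.04$ with probability at least $1-n^{-5}$. This is the hypothesis under which ADMiRA converges linearly [19]. It also implies $\delta_{2r}^*<1/\sqrt2$, under which nuclear norm minimization recovers every rank-$r$ matrix exactly, and stably in noise [5]. One draw of the operator therefore serves all rank-$r$ matrices with an order-optimal number of measurements.

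**Low-rank plus sparse matrices:** The analysis in [31] needs the measurements of a spread-out low-rank matrix to be nearly orthogonal to those of every sparse matrix. Its Lemma 3.2 deduces this from restricted isometry, but that implication is false in general.

To see this, let $N_1=N_2=N$ and $L_0=\mathbf 1\mathbf 1^T/N$. Let $S_0$ be diagonal with $K$ nonzero entries $\pm K^{-1/2}$, half of each sign. The operator $\mathcal B(X)=X+\langle L_0,X\rangle(S_0-L_0)$ satisfies
$$\|\mathcal B(X)\|_F^2=\|X\|_F^2+2\langle L_0,X\rangle\langle S_0,X\rangle.$$
Hence $\delta_{4r}^*\le4\sqrt{r/K}$ and $\delta_{4K}\le4\sqrt K/N$. Both tend to zero when $r\ll K\ll N$, yet $\mathcal B(L_0-S_0)=0$. No algorithm can therefore have the guarantee of [31, Theorem 3.3] under its stated hypotheses alone.

For permuted noiselets, the near-orthogonality does hold.

**Corollary 4.1** *Assume (3). Let $L$ have rank at most $r$, with left and right singular vectors bounded entrywise by $\sqrt{\mu/N_1}$ and $\sqrt{\mu/N_2}$. Put $\gamma=\mu\sqrt{rK/n}$. For every set $T$ of at most $K$ entries,*
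$$\|(\mathcal A^*\mathcal A(L))_T\|_F\le(\delta+\gamma)\|L\|_F.$$
*If $\gamma\le1/2$, then for every $K$-sparse $S$,*
$$\big|\|\mathcal A(L+S)\|_2^2-\|L+S\|_F^2\big|\le4\delta\|L+S\|_F^2.$$

The second conclusion is a joint isometry of the kind studied by Tanner and Vary [28]. They prove it with $O(((N_1+N_2)r+K)\log(n/K))$ measurements, for operators with exponential pointwise concentration. Here $O(\delta^{-2}(N_1+N_2)r)$ measurements suffice when $K\le(N_1+N_2)r/\ell^6$, within the range of Theorem 3.4.

## 5 Conclusion

One permutation and one subsampled noiselet transform preserve low-rank matrices with as few measurements as a Gaussian operator, up to a constant. The reason is that the large entries of a low-rank matrix can be captured by one of comparatively few subspaces.

The theorem does not cover ranks within a polylogarithmic factor of $N_2$. Its constants and logarithmic exponents are not optimized, so it does not certify the particular problem sizes tested in [31]. It also concerns measurements of the whole matrix, and does not apply to the frame-by-frame operator used there for video.

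## Appendix: Proofs

### A Proof of Lemma 3.2

Put $\eta=\ell^{-6}$. Write $X=UV^T$, where $U$ has $r$ orthonormal columns and $\|V\|_F\le1$. Let $U_0$ retain the rows of $U$ with squared norm above $r/(\eta N_1)$. Let $V_0$ retain the rows of $V$ with squared norm above $1/(\eta N_2)$. There are at most $\eta N_1$ and $\eta N_2$ such rows. With $U_1=U-U_0$ and $V_1=V-V_0$,
$$X=U_0V^T+U_1V_0^T+R,\qquad R=U_1V_1^T.$$
The matrix $R$ is a submatrix of $X$ padded with zeros, so $\|R\|_F\le1$.

Round the entries of $U_0,V_0$ toward zero to multiples of $n^{-3}$, obtaining $\widetilde U_0,\widetilde V_0$. This changes the first two terms by at most $1/n$ in total Frobenius norm. Counting row locations and values, there are at most $\exp(C\eta(N_1+N_2)r\ell)$ possible outcomes.

We approximate $R$ entrywise by reducing the dimension of its factors, a known device (see [30]). The rows $u_i,v_j$ of $U_1,V_1$ satisfy $\|u_i\|_2\|v_j\|_2\le\sqrt r/(\eta\sqrt n)$. If $\eta r\le C\ell$, set $R'=0$.

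Otherwise, the Johnson–Lindenstrauss lemma gives vectors $u_i',v_j'$ of dimension $\lfloor\eta r\rfloor$ and norm at most two, with
$$|\langle u_i',v_j'\rangle-\langle u_i,v_j\rangle|\le C\sqrt{\ell/(\eta r)}\,\|u_i\|_2\|v_j\|_2.$$
Round these vectors to the same grid, and let $R'$ be their matrix of inner products. In either case,
$$\|R-R'\|_\infty\le\tau:=C\sqrt\ell\,\eta^{-3/2}n^{-1/2}=C\ell^{19/2}n^{-1/2},$$
and $R'$ takes at most $\exp(C\eta(N_1+N_2)r\ell)$ values.

Let $R''$ be obtained by soft thresholding $R'$ at $\tau$. Each $R''_{ij}$ lies between $0$ and $R_{ij}$. Thus $\|R-R''\|_F\le1$ and $\|R-R''\|_\infty\le2\tau$. The matrix $G=\widetilde U_0V^T+U_1\widetilde V_0^T+R''$ belongs to
$$\{\widetilde U_0P^T+Q\widetilde V_0^T+\lambda R'':\ P\in\mathbb R^{N_2\times r},\ Q\in\mathbb R^{N_1\times r},\ \lambda\in\mathbb R\}.$$
These subspaces and $F=X-G$ have the required properties. ∎

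### B Three general estimates

In the first two lemmas, $\pi$ is a uniform permutation of $[m]$, with $m$ even.

**Lemma B.1 (Symmetrization)** *Let $S(\pi)=\sum_xg_x(\pi(x))$ take values in a normed space. For independent random signs $\epsilon_x$,*
$$\mathbb E\|S-\mathbb ES\|\le4\,\mathbb E\Big\|\sum_x\epsilon_xg_x(\pi(x))\Big\|.$$

*Proof.* Let $\tau$ be a uniform perfect matching of $[m]$, viewed as an involution. Then
$$S(\pi)-\mathbb E_\tau S(\pi\tau)=\tfrac m{m-1}(S(\pi)-\mathbb ES).$$
It therefore suffices to bound $\mathbb E\|S(\pi)-S(\pi\tau)\|$ for fixed $\tau$. This difference is the sum, over matched pairs $\{x,y\}$, of
$$g_x(\pi(x))+g_y(\pi(y))-g_x(\pi(y))-g_y(\pi(x)).$$
Exchanging $\pi(x)$ and $\pi(y)$ negates this term and preserves the law of $\pi$. We may thus attach an independent sign to each pair. The triangle inequality gives four signed sums, each over half the indices and each involving a uniform permutation. By Jensen's inequality, each has expected norm at most that of the full signed sum. ∎

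**Lemma B.2 (Concentration)** *Let $\mathcal U$ be a subset of the unit ball of $\mathbb R^m$. Let $|\cdot|_\xi$ be a random seminorm independent of $\pi$, and put $\Phi(M)=\mathbb E_\xi\sup_{u\in\mathcal U}|Mu|_\xi$. For each integer $1\le j\le m$, with probability at least $1-2e^{-j}$,*
$$\Phi(\Pi)\le2\,\mathbb E\Phi(\Pi)+10\,\mathbb E_\xi\sup_{w\in\Sigma_j}|w|_\xi.$$

*Proof.* Apply (F3) to $\mathcal G=\{\Phi\le2\mathbb E\Phi\}$. Let $\overline\Pi$ be the $\nu$-average of the permutation matrices in $\mathcal G$. By convexity, $\Phi(\overline\Pi)\le2\mathbb E\Phi$.

Column $x$ of $\Pi-\overline\Pi$ has $1$-norm $2h_x$. For $u\in\mathcal U$, the vector $w=(\Pi-\overline\Pi)u$ therefore satisfies $\|w\|_2\le2$ and $\|w\|_1\le8\sqrt j$. Split $w$ into groups of $j$ entries in decreasing order of modulus. Their Euclidean norms sum to at most $\|w\|_2+\|w\|_1/\sqrt j\le10$. The triangle inequality finishes the proof. ∎

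For the third estimate, let $(\omega_b)$ be finitely many independent random variables. Let $E_b$ average over $\omega_b$, and put $\Delta_b=I-E_b$. A vector-valued function has the orthogonal Hoeffding decomposition
$$f=\sum_Tf_T,\qquad f_T=\prod_{b\in T}\Delta_b\prod_{b\notin T}E_b\,f.$$
It has *degree at most $q$* if $f_T=0$ for $|T|>q$. Norms and inner products of such functions are taken in $L^2$.

We will regard a random matrix as a multiplication operator on functions of low degree. This is the creation and annihilation viewpoint of quantum probability [23]. A multiplication-operator model is also used for sparse sketches in [14].

**Lemma B.3** *Let $M_b=M_b(\omega_b)$ be mean-zero random matrices, and put*
$$\sigma^2=\Big\|\sum_b\mathbb EM_b^TM_b\Big\|,\qquad v^2=\sup_{\|G\|_F=1}\sum_b\mathbb E\langle G,M_b\rangle^2.$$
*If $f$ has degree at most $q$, then $\|\sum_bM_bE_bf\|^2\le(\sigma^2+2qv^2)\|f\|^2$.*

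*Proof.* Expand the square. With $Q_b=\mathbb EM_b^TM_b$, Jensen's inequality bounds the diagonal terms by
$$\sum_b\langle E_bf,Q_bE_bf\rangle\le\sum_b\langle f,Q_bf\rangle\le\sigma^2\|f\|^2.$$

Define the tensor-valued function $h_b(i,j,l)=E_b[M_b(i,j)f(l)]$. Let $\mathsf S$ be the isometry exchanging its last two indices. For $b\ne b'$, integration over $\omega_b$ and $\omega_{b'}$ gives
$$\langle M_bE_bf,M_{b'}E_{b'}f\rangle=\langle h_b,\mathsf Sh_{b'}\rangle.$$
The off-diagonal terms therefore sum to at most $\|\sum_bh_b\|^2+\sum_b\|h_b\|^2$.

The $R$-component of $\sum_bh_b$ is $\sum_{b\notin R}E_b[M_b\otimes f_{R\cup\{b\}}]$. For scalar functions $\varphi_b(\omega_b)$, duality and Cauchy–Schwarz give
$$\Big\|\sum_bE_b[M_b\varphi_b]\Big\|_F^2\le v^2\sum_bE_b\varphi_b^2.$$
Apply this to each coordinate of $f_{R\cup\{b\}}$, with the variables in $R$ fixed. Averaging and summing over $R$ yields
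$$\Big\|\sum_bh_b\Big\|^2\le v^2\sum_T|T|\,\|f_T\|^2\le qv^2\|f\|^2.$$
The same argument for one $b$ at a time gives $\sum_b\|h_b\|^2\le qv^2\|f\|^2$. ∎

### C Proof of Lemma 3.3

Put
$$m=n/2,\qquad\alpha=\sqrt{d/p},\qquad s=\lceil3d/\ell^5\rceil,\qquad t=\lceil6d/\ell^4\rceil.$$
The hypotheses imply $d\ge\ell^7$ and $n^{-1/2}\le\alpha\le C_0^{-1/2}$.

#### Step 1: Decoupling

We use a standard random bipartition. For an $m$-element set $I\subset[n]$, let $v_I$ denote $v$ with its entries outside $I$ set to zero, and put
$$Z_I=\sup_{v,v'\in\mathcal T}|\langle A\Pi v_I,A\Pi v'_{I^c}\rangle|.$$
For $x\ne y$ and uniform $I$, we have $\mathbb P(x\in I,y\notin I)=n/(4(n-1))$. Separating the diagonal terms gives
$$Z\le\delta_1(A)+4\,\mathbb E_IZ_I.$$
Always $\delta_1(A)+4Z_I\le5n$. By Jensen's inequality, it suffices to show for each fixed $I$ that
$$\mathbb P\big(\delta_1(A)+4Z_I>C\alpha\big)\le n^{-10}.\tag{4}$$

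Let $J=\pi(I)$, and let $A_1,A_2$ consist of the columns of $A$ in $J,J^c$. Given $\Omega$ and $J$, the restrictions of $\pi$ to $I$ and $I^c$ are independent uniform bijections. We identify them with $m\times m$ permutation matrices $\Pi_1,\Pi_2$. Let $\mathbf c=\mathbf 1/\sqrt m\in\mathbb R^m$.

#### Step 2: A good event for $\Omega$ and $J$

We claim that the following hold with probability at least $1-n^{-11}$.

- **(G1)** $\delta_{2t}(A)\le C\alpha\le1$, and every submatrix of at most $6p$ columns has norm at most $C\ell^2$.
- **(G2)** $\|A_i\mathbf c\|_2\le2$ and $|\langle A_1\mathbf c,A_2\mathbf c\rangle|\le\alpha$. All entries of $A_1^TA_2\mathbf c$ and $A_2^TA_1\mathbf c$ are at most $\ell^2/\sqrt p$ in modulus.

For (G1), note that $\delta_j$ is a convex function of the sum of the sampled rows' outer products, and is at most $n$. Applying (F1) to $(\delta_j-\varepsilon)_+$ transfers (F2) to sampling without replacement:
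$$\mathbb P(\delta_j>2\varepsilon)\le n^{1-\ell^3}/\varepsilon.$$
Take $(j,\varepsilon)=(2t,C\alpha)$, with $C_0$ large enough that $2\varepsilon\le1$. Also take $(j,\varepsilon)=(\lfloor cp/\ell^4\rfloor,1/2)$. Any $6p$ columns split into $O(\ell^4)$ groups of the latter size, which proves (G1).

For (G2), Hoeffding's inequality over $J$ and condition (1) give
$$\|H\mathbf 1_J\|_\infty,\ \|H\mathbf 1_{J^c}\|_\infty\le\ell/2+C\sqrt\ell$$
with probability at least $1-n^{-12}$. Thus $\sqrt n\|Hu\|_\infty\le\ell$ when $u$ is either normalized indicator. The same quantity is at most two for a coordinate vector. For real $u,u'$,
$$\langle Au,Au'\rangle=\frac1p\sum_{\omega\in\Omega}n\operatorname{Re}\big((Hu)_\omega\overline{(Hu')_\omega}\big),$$
and its mean over $\Omega$ is $\langle u,u'\rangle$.

Hoeffding's inequality bounds the deviation by $C\ell^{5/2}/\sqrt p$ for two indicators, and by $C\ell^{3/2}/\sqrt p$ for an indicator and a coordinate vector. These bounds hold simultaneously with probability at least $1-n^{-12}$. Since $d\ge\ell^7$, they imply (G2).

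From now on, fix $\Omega,J$ satisfying (G1) and (G2).

#### Step 3: Two fixed subspaces, in expectation

Let $W_1,W_2$ have $m$ rows and at most $d$ orthonormal columns, all orthogonal to $\mathbf c$. Put $X_i=A_i\Pi_iW_i$. We prove
$$\mathbb E\|X_i\|\le C,\qquad\mathbb E\|X_1^TX_2\|\le C\alpha.\tag{5}$$

The rows of each $W_i$ sum to zero. Applying Lemma B.1 on each side, we may replace $\Pi_iW_i$ by $Y_i=\Pi_iD_iW_i$, where the $D_i$ are independent random diagonal sign matrices. This costs a factor of at most $16$. We omit the index $i$ when working on one side.

*Independent blocks.* Let $q=2\lceil\ell\rceil$, and choose a power of two $k$ with $\ell/\alpha^2\le k<2\ell/\alpha^2$. The hypotheses give
$$dk\le m,\qquad(q+1)k\le t,\qquad q/k\le C\alpha^2.$$
The rows $w_x^T$ of $W$ have squared norms at most one, with sum at most $d$. Sort them by decreasing norm and deal them cyclically into $m/k$ blocks of size $k$. Every block $b$ then has weight
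$$\rho_b=\sum_{x\in b}\|w_x\|_2^2\le1+dk/m\le2.$$

Condition on the image $J_b=\pi(b)$ of every block, on both sides. The bijections $b\to J_b$, together with their signs, form independent variables $\omega_b$. On each side,
$$Y=\sum_bY_b,\qquad Y_b=\sum_{x\in b}\epsilon_xe_{\pi(x)}w_x^T,\qquad E_bY_b=0.$$
For a function $f$ of degree at most $q$ in the variables of both sides, write
$$Yf=Y^\flat f+Y^\sharp f,\qquad Y^\flat f=\sum_bE_b[Y_bf],\qquad Y^\sharp f=\sum_b\Delta_b[Y_bf].$$

*The first part is small.* The function $A_iY^\flat f$ has degree at most $q$. The adjoint of $A_iY^\flat$ is $g\mapsto\sum_b(A_iY_b)^TE_bg$. For $M_b=(A_iY_b)^T$, the first parameter of Lemma B.3 is
$$\sigma_i^2=\Big\|\sum_b\frac{\rho_b}k\sum_{j\in J_b}a_ja_j^T\Big\|.$$
The second satisfies $v^2\le2/k$, because (G1) gives
$$\sum_b\mathbb E\langle G,M_b\rangle^2=\frac1k\sum_b\sum_{x\in b,\,j\in J_b}(w_x^TGa_j)^2\le\frac2k\sum_x\|G^Tw_x\|_2^2=\frac2k\|G\|_F^2.$$
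By duality,
$$\|A_iY^\flat f\|\le\beta_i\|f\|,\qquad\beta_i^2=\sigma_i^2+4q/k.\tag{6}$$

We next average over the block images. The matrix defining $\sigma_i^2$ equals $\sum_x\lambda_xa_{\pi(x)}a_{\pi(x)}^T$, where $\lambda_x=\rho_b/k\le2/k$ for $x\in b$. Its mean has norm at most $(d/m)\|A_i\|^2\le2\alpha^2$. Lemma B.1 and (F5) give
$$\mathbb E\sigma_i^2\le2\alpha^2+C\sqrt{\ell/k}\,\sqrt{\mathbb E\sigma_i^2}.$$
Consequently $\mathbb E\beta_i^2\le C\alpha^2$.

*The second part has sparse components.* We have
$$Y^\sharp f=\sum_bY_bE_bf+\sum_b\Delta_bY_b\Delta_bf.$$
Lemma B.3, now with $\sigma^2\le1$ and $v^2\le1/k$, bounds the first sum by $C\|f\|$. Multiplication by $Y_b$ commutes with $E_{b'}$ for $b'\ne b$. Hence the inner product of the second sum with any $g$ equals
$$\sum_T\Big\langle g_T,\Big(\sum_{b\in T}Y_b\Big)f_T\Big\rangle.$$
Each $\sum_{b\in T}Y_b$ is a contraction, being a signed rearrangement of some rows of $W$. It follows that $\|Y^\sharp f\|\le C\|f\|$.

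The component $(Y^\sharp f)_T=\sum_{b\in T}(Y_bf)_T$ vanishes for $|T|>q+1$. Its values are supported on $\bigcup_{b\in T}J_b$, so they are $t$-sparse. Apply (G1) to each component and use orthogonality of the components. Since $A_1,A_2$ use disjoint columns of $A$,
$$\|A_iY_i^\sharp f\|\le C\|f\|,\qquad|\langle A_1Y_1^\sharp f,A_2Y_2^\sharp g\rangle|\le C\alpha\|f\|\|g\|\tag{7}$$
for all $f,g$ of degree at most $q$.

*Moments.* Let $Q=(A_1Y_1)^TA_2Y_2$ and $\widehat Q=\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix}$. By (6) and (7), on functions of degree at most $q$,
$$|\langle f,\widehat Qg\rangle|\le\Gamma\|f\|\|g\|,\qquad\Gamma=C(\alpha+\beta_1+\beta_2+\beta_1\beta_2).$$
For a constant unit vector $u$, the function $\widehat Q^ju$ has degree at most $2j$. Taking $f=\widehat Q^ju$ and $g=\widehat Q^{j-1}u$ shows inductively that $\|\widehat Q^ju\|\le\Gamma^j$ for $j\le q/2$.

Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}\widehat Q^q\le n\Gamma^q$, conditionally on the block images. The conditional mean of $\|Q\|$ is therefore at most $n^{1/q}\Gamma\le2\Gamma$. Since $\mathbb E\Gamma\le C\alpha$, the second bound in (5) follows.

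The same moment argument for $Q=A_iY_i$, with $\Gamma=C+\beta_i$, gives the first bound.

#### Step 4: Two fixed subspaces, with high probability

We return to the unsigned matrices $X_i$. Define
$$G_1=\sup_{w\in\Sigma_s\cup\{\mathbf c\}}\|X_1^TA_2w\|_2,$$
and define $G_2$ symmetrically. Fix such a $w$ and put $y=A_1^TA_2w$. By (G1) and (G2),
$$\|y\|_2\le2\sqrt{n/p},\qquad\|y\|_{(t)}\le C\alpha.$$
The columns of $W_1$ have mean zero, so
$$\mathbb E\|W_1^T\Pi_1^Ty\|_2^2\le\frac d{m-1}\|y\|_2^2\le C\alpha^2.$$
Apply Lemma B.2 to the unit ball of the range of $W_1$, with seminorm $|\langle\cdot,y\rangle|$ and $j=t$. It gives $\|X_1^TA_2w\|_2\le C\alpha$ except with probability $2e^{-t}$.

Take a union bound over $\mathbf c$ and a $1/2$-net on each support of size $s$. There are at most $1+(5n)^s\le\exp(4d/\ell^4)$ points. The same argument applies to $G_2$, so
$$\mathbb P(G_i>C\alpha)\le e^{-s},\qquad\mathbb EG_i\le C\alpha.$$
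The expectation bound uses $G_i\le2\sqrt n$ and $s\ge3\ell^2$.

Put $\Psi=\|X_1^TX_2\|$. Apply Lemma B.2 with $j=s$ twice. First use $\Pi_1$, with $\Pi_2$ fixed and seminorm $\|X_2^TA_1\cdot\|_2$. Then use $\Pi_2$, with the random seminorm $\|X_1^TA_2\cdot\|_2$. Except with probability $4e^{-s}$,
$$\Psi\le2\,\mathbb E_{\Pi_1}\Psi+10G_2,\qquad\mathbb E_{\Pi_1}\Psi\le2\,\mathbb E\Psi+10\,\mathbb EG_1.$$
The same lemma gives $\|X_i\|\le2\mathbb E\|X_i\|+10\sqrt2$ except with probability $2e^{-s}$. Combining these bounds with (5), we obtain, with probability at least $1-10e^{-s}$,
$$\|X_1\|,\|X_2\|\le C,\qquad\|X_1^TX_2\|,\ \|X_1^TA_2\mathbf c\|_2,\ \|X_2^TA_1\mathbf c\|_2\le C\alpha.\tag{8}$$

#### Step 5: Flat vectors

Suppose that $f\perp\mathbf c$, $\|f\|_2\le1$ and $\|f\|_\infty\le2/(\ell^2\sqrt p)$. For fixed $z\in\mathbb R^{2p}$ and an integer $1\le j\le6p$, we claim that
$$\mathbb P\Big(|\langle A_i\Pi_if,z\rangle|>C\sqrt{j/p}\,\|z\|_2\Big)\le4e^{-j}.\tag{9}$$

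Take $\|z\|_2=1$ and $y=A_i^Tz$. Then $\|y\|_2\le\sqrt{n/p}$, and (G1) gives $\|y\|_{(j)}\le C\ell^2$. The $j$ largest entries of $y$ contribute at most $\|f\|_\infty\sqrt j\,\|y\|_{(j)}\le C\sqrt{j/p}$.

The remaining entries are at most $C\ell^2/\sqrt j$ in modulus, and their contribution has mean zero. Except with probability $4e^{-j}$, (F4) bounds it by
$$C\Big(\sqrt{j/m}\,\sqrt{n/p}+\sqrt j\,\ell^2\|f\|_\infty\Big)\le C\sqrt{j/p}.$$
This proves (9).

#### Step 6: Union bounds

Restrict the members of $\mathcal T$ to $I$, and project them orthogonally to $\mathbf c$. The subspaces remain subspaces of dimension at most $d$. The flat vectors satisfy the hypotheses of Step 5.

Let $\mathcal U_1$ consist of $\mathbf c$, the unit balls of the resulting subspaces, and the resulting flat vectors. Define $\mathcal U_2$ in the same way from $I^c$. Every restricted vector has the form $u+\lambda\mathbf c$, with $u\in\mathcal U_i$ and $|\lambda|\le1$. Hence
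$$Z_I\le4\sup_{u\in\mathcal U_1,\,u'\in\mathcal U_2}|\langle A_1\Pi_1u,A_2\Pi_2u'\rangle|.$$

There are at most $\exp(2d/\ell^5)$ pairs of subspaces. Thus (8) holds for all of them except with probability $10e^{-\ell^2}$. Together with (G2), this bounds by $C\alpha$ every pairing that involves no flat vector.

Next apply (9) with $j=6p$ to all flat vectors and a $1/2$-net of the unit ball of $\mathbb R^{2p}$. There are at most $e^d5^{2p}$ pairs on each side. Together with (8) and (G2), this gives
$$\sup_{u\in\mathcal U_i}\|A_i\Pi_iu\|_2\le C\qquad(i=1,2),\tag{10}$$
with additional failure probability at most $8e^{-p}$.

Finally, condition on any $\Pi_2$ satisfying (10). Replace each ball in $\mathcal U_2$ by a $1/2$-net, which costs a factor of two. There are at most $e^{3d}$ pairs consisting of a flat $f\in\mathcal U_1$ and a remaining $u'\in\mathcal U_2$. Apply (9) with $j=4d$ and $z=A_2\Pi_2u'$. All these pairings are at most $C\alpha$ except with probability $4e^{-d}$. The same holds with the sides exchanged.

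Adding the failure probabilities, including that of Step 2, proves (4). ∎

### D Proofs of Theorem 3.4 and Corollary 4.1

*Proof of Theorem 3.4.* Let $d=\lceil C_1D\rceil$ and $p_0=\lceil C_2d/\delta^2\rceil$, with $C_1,C_2$ sufficiently large. Then $d\ge\sqrt n$ and $p_0\le Cn/\ell^{24}$. Thus Lemma 3.3 applies to $(d,p_0)$, and for large $n$,
$$C\ell^{19/2}/\sqrt n\le1/(\ell^2\sqrt{p_0}).$$

The unit-norm matrices of rank at most $r$ contain a $1/6$-net of size at most $54^{(N_1+N_2+1)r}\le e^d$ [4, Lemma 3.1]. Decompose each net point as $G+F$ by Lemma 3.2, so that $\|G\|_F\le3$ and $\|F\|_F\le2$.

Let $\mathcal T$ consist of the vectors $F/2$, the unit balls of the subspaces from that lemma, and the unit balls of the at most $n^K$ coordinate subspaces of dimension $K$. This set is $(d,p_0)$-tame.

Let $\Theta_p$ be the smallest constant for which (3) holds with $p$ measurements. For $p=p_0$, the error on pairs of net points or unit $K$-sparse matrices is at most $25Z$. The difference between a unit rank-$r$ matrix and its net point splits into two orthogonal matrices of rank at most $r$, whose norms sum to at most $\sqrt2/6$. Therefore
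$$\Theta_{p_0}\le25Z+\tfrac{\sqrt2}3\Theta_{p_0},\qquad\text{so}\qquad\Theta_{p_0}\le50Z.$$
For large $C_2$, Lemma 3.3 gives $\mathbb E(\Theta_{p_0}-\delta/2)_+\le50n^{-8}$.

For $p\ge p_0$, the operator $\mathcal A^*\mathcal A$ is the average of the corresponding operators over all $p_0$-element subsets of $\Omega$. By convexity, the same expectation bound holds for $\Theta_p$. Since $\delta\ge n^{-1/2}$, Markov's inequality gives $\mathbb P(\Theta_p>\delta)\le n^{-5}$. ∎

*Proof of Corollary 4.1.* The singular value decomposition gives $\|L\|_\infty\le\mu\sqrt{r/n}\,\|L\|_F$. Hence $|\langle L,S\rangle|\le\gamma\|L\|_F\|S\|_F$ for every $K$-sparse $S$. Applying (3) and maximizing over unit $S$ supported on $T$ proves the first claim.

For the second, (3) bounds the error by $\delta(\|L\|_F+\|S\|_F)^2$. When $\gamma\le1/2$, we have $\|L+S\|_F^2\ge\frac14(\|L\|_F+\|S\|_F)^2$. ∎

### E Proof of Proposition 3.5

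Let $k$ be a power of two with $20\le k\le n$. Then $H_n(e_1\otimes x)=H_{n/k}e_1\otimes H_kx$. Complex conjugation groups the rows of $H_k$ into $k/2$ pairs $\{h,\bar h\}$. For each pair, $x=\operatorname{Re}h$ is nonzero and $H_kx$ is supported on those two rows.

We obtain $k/2$ real vectors supported on the first $k$ coordinates, whose transforms have disjoint supports of size $2n/k$. The set $\Omega$ misses any given one of these supports with probability
$$\prod_{j<p}\Big(1-\frac{2n/k}{n-j}\Big)\ge(1-4/k)^p\ge e^{-5p/k}.$$
These events are pairwise negatively correlated, because $1-2z\le(1-z)^2$.

For (a), take $k=N_1r$. The expected number of missed supports is at least $\sqrt k/2$, and its variance is at most its mean. By Chebyshev's inequality, some support is missed with probability at least $1-2/\sqrt k$. Multiplying the corresponding vector by the diagonal signs gives a kernel element supported on the first $r$ columns.

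For (b), choose $k$ with $\sqrt{p/\ell}\le k<2\sqrt{p/\ell}$. Then $k\le N_1$, so any one of the vectors above represents a rank-one matrix. The permutation fixes the first $k$ coordinates with probability at least $n^{-k}$. The matrix is therefore annihilated with probability at least $\exp(-k\ell-5p/k)\ge\exp(-7\sqrt{p\ell})$. ∎

## References

[1] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. In *SODA*, 2008.

[2] B. Bercu, B. Delyon, and E. Rio. *Concentration Inequalities for Sums and Martingales*. Springer, 2015.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.

[4] E. J. Candès and Y. Plan. Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements. arXiv:1001.0339, 2010.

[5] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60(1), 2014.

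[6] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.

[7] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[8] R. Coifman, F. Geshwind, and Y. Meyer. Noiselets. *Appl. Comput. Harmon. Anal.*, 10, 2001.

[9] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran. Fast and efficient compressive sensing using structurally random matrices. *IEEE Trans. Signal Process.*, 60(1), 2012.

[11] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[14] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

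[16] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069, 2020.

[17] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 43(3), 2011.

[18] A. Kyrillidis and V. Cevher. Matrix recipes for hard thresholding methods. *J. Math. Imaging Vision*, 48, 2014.

[19] K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. *IEEE Trans. Inform. Theory*, 56(9), 2010.

[22] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. In *NIPS*, 2011.

[23] P.-A. Meyer. *Quantum Probability for Probabilists*. Springer, 1993.

[24] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 52(3), 2010.

[25] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164(1), 1999.

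[26] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8), 2008.

[27] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[28] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457, 2020.

[29] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

[30] M. Udell and A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.*, 1(1), 2019.

[31] A. E. Waters, A. C. Sankaranarayanan, and R. G. Baraniuk. SpaRCS: Recovering low-rank and sparse matrices from compressive measurements. In *NIPS*, 2011. Statement numbers refer to the version containing the convergence theorem.

[32] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
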